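\documentclass{amsart}

\usepackage{amssymb,amsmath,amscd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Po}{\mathbf{P}}
\newcommand{\Sy}{\mathbf{S}}
\DeclareMathOperator{\Sq}{Sq}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\im}{im}

\begin{document}

\begin{abstract}
The purpose of this note is to simplify the proof of Tabuada's controller synthesis theorem. The theorem concerns a category of systems with binary pullbacks and a plant whose morphism to the control interface is faithful on paths. It states that a specification can be enforced up to bisimulation exactly when the plant simulates it over the interface, and that the specification then serves as a controller. We replace the diagram chase of the original proof by one bijection, which forgets the plant component of a lifting problem. Under the same hypotheses, the argument also describes all the controllers.
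\end{abstract}

\title{Bisimulation controllers without diagram chasing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}

Bisimulation, which goes back to Park~\cite{Park} and Milner~\cite{Milner}, identifies two systems when each can match every move of the other. Joyal, Nielsen and Winskel~\cite{JNW} expressed it through morphisms that lift paths, called open maps, and so made it available in any category of systems with a notion of path. Since a large system can be bisimilar to a small one, bisimulation is a convenient way to state design goals, and it leads to the following question.

\begin{problem}
\label{Prob}
For which specifications $S$ can a plant $P$ be interconnected with a controller so that the closed loop is bisimilar to $S$, and which controller should be used?
\end{problem}

Tabuada~\cite[Theorem 6.3]{Tab07} answered this question in every category with binary pullbacks, for plants satisfying a determinism-like condition called $\Po$-faithfulness. A controller exists iff $P$ simulates $S$ compatibly with the interface, and $S$ is then a controller. We prove this theorem with its hypotheses and conclusions unchanged. The bisimulation that we exhibit is Tabuada's, and the simplification lies in showing that it is one. The lifting problems of the closed loop turn out to be those of the specification with a redundant coordinate attached, so the hypothesis has already solved them. The proof needs only the definitions, all of which are recalled below.

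The closest earlier work is~\cite{Tab07} and its precursor~\cite{Tab04}. We know of no other published proof in this generality. For automata, Problem~\ref{Prob} is treated in~\cite{MT} and, with nondeterministic plants, in~\cite{ZKJ,WZGZL}. Building the controller out of the specification is also the idea behind the canonical controller of~\cite{vdS}. Our one device, reading existence and uniqueness of lifts as surjectivity and injectivity of a function, is standard in the theory of lifting properties~\cite[Chapter 11]{Riehl}. It appears in Grothendieck's treatment of formally smooth and formally unramified morphisms~\cite[\S 17.1]{EGA}, whose cancellation rule is a close relative of our argument. These proofs are compared in Section~\ref{SSec:Discussion}.

\section{Notation}

Throughout, $\Sy$ is a category whose objects represent systems. Composition is written by juxtaposition, $1_X$ is the identity of $X$, and $\Hom(X,Y)$ is the set\footnote{Nothing changes if the morphisms from $X$ to $Y$ form a class.} of morphisms from $X$ to $Y$. The image of a function $g$ is $\im g$.

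\section{Open maps and faithful maps}

\subsection{General theory}

Fix a subcategory $\Po$ of $\Sy$. Its objects are called path objects, and its morphisms\footnote{One may instead allow all morphisms of $\Sy$ between path objects. The proofs treat one $e$ at a time and hold under either convention.} $e:E\to D$ are called extensions. Given $e$, a \emph{lifting problem} for $f:X\to Y$ is a commutative square:
$$
\begin{CD}
E @>{x}>> X\\
@V{e}VV @VV{f}V\\
D @>{y}>> Y
\end{CD}
$$
A \emph{solution} is a morphism $r:D\to X$ with $re=x$ and $fr=y$. Let $\Sq(f)$ be the set of lifting problems $(x,y)$ for $f$, the dependence on $e$ being understood. Each $r:D\to X$ solves exactly one of them, which gives a function:
$$
\widehat f:\Hom(D,X)\to\Sq(f),\qquad \widehat f(r)=(re,fr).
$$

\begin{definition}[\cite{JNW,Tab07}]
The morphism $f$ is \emph{$\Po$-open} if each of its lifting problems has at least one solution, that is, if $\widehat f$ is surjective for every $e$. It is \emph{$\Po$-faithful} if each has at most one solution, that is, if $\widehat f$ is injective for every $e$.
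\end{definition}

A span $X\leftarrow Z\to Y$ represents a simulation of $X$ by $Y$ when its left leg is $\Po$-open, and a bisimulation when both legs are.

\subsection{Examples}

\subsubsection{Transition systems}
Take finite transition systems with an initial state and labels in a fixed finite set. Morphisms are maps of states preserving the initial state and the labeled transitions, and path objects are finite chains of transitions. Two systems are joined by a span of $\Po$-open morphisms iff they are bisimilar in the sense of Park and Milner~\cite{JNW}.

\subsubsection{Control systems}
Take smooth systems $\dot\xi=F(\xi,\nu)$. Morphisms are smooth maps $(\xi,\nu)\mapsto(\phi(\xi),\psi(\xi,\nu))$ carrying one dynamics to the other, and path objects are clocks $\dot t=1$ on open intervals containing $0$. A morphism out of a path object is then a trajectory together with its input~\cite{Tab07}.

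\section{Interconnection as a pullback}

Two systems $x_a:X\to A$ and $y_a:Y\to A$ sharing an interface, or mediator, $A$ are interconnected by forming the pullback $X\times_AY$. We use its universal property in the following form. For every object $W$, composing with the two projections identifies the morphisms $W\to X\times_AY$ with the pairs:
$$
\langle u,v\rangle,\qquad u:W\to X,\quad v:W\to Y,\quad x_au=y_av.
$$
In particular, $\langle u,v\rangle g=\langle ug,vg\rangle$. The pullback has its own morphism to $A$, whose composite with $\langle u,v\rangle$ is the common value $x_au=y_av$.

\section{Existence and construction of controllers}

\subsection{General theory}

The data are a plant $p_a:P\to A$ and a specification $s_a:S\to A$.

\begin{definition}[{\cite[Definition 6.1]{Tab07}}]
\label{Def:Controller}
A morphism $c_a:C\to A$ is a \emph{bisimulation controller} for $p_a$ enforcing $s_a$ if there is a span of $\Po$-open morphisms:
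$$
S\xleftarrow{\ \gamma\ }Z\xrightarrow{\ \langle\kappa,\delta\rangle\ }C\times_AP
$$
that commutes over $A$, that is, satisfies $s_a\gamma=p_a\delta$.
\end{definition}

\begin{theorem}[Tabuada]
\label{Main}
Suppose that $\Sy$ has binary pullbacks and that $p_a$ is $\Po$-faithful. A bisimulation controller for $p_a$ enforcing $s_a$ exists iff there is a span:
\begin{equation}
\label{Sim}
S\xleftarrow{\ \gamma\ }Z\xrightarrow{\ \delta\ }P,\qquad s_a\gamma=p_a\delta,\qquad \gamma\text{ is $\Po$-open}.
\end{equation}
In that case $s_a:S\to A$ is such a controller.
\end{theorem}

\begin{proof}
Dropping $\kappa$ from Definition~\ref{Def:Controller} leaves~\eqref{Sim}.

Conversely, given~\eqref{Sim}, we show that $\mu=\langle\gamma,\delta\rangle:Z\to S\times_AP$ is $\Po$-open, which makes $s_a$ a controller. Fix $e$. The elements of $\Sq(\mu)$ are the $(z,\langle u,v\rangle)$ with $ue=\gamma z$, $ve=\delta z$ and $p_av=s_au$, that is, with:
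\begin{equation}
\label{Key}
(z,u)\in\Sq(\gamma)\qquad\text{and}\qquad\widehat{p_a}(v)=(\delta z,s_au).
\end{equation}
As $\widehat{p_a}$ is injective, forgetting $v$ is an injection $j:\Sq(\mu)\to\Sq(\gamma)$. But $j\widehat\mu=\widehat\gamma$ is surjective. Hence $j$ is a bijection and $\widehat\mu=j^{-1}\widehat\gamma$ is surjective.
\end{proof}

The second half of the proof involves no pullback other than $S\times_AP$. It therefore applies whenever that one pullback exists.

\subsection{Examples}

\subsubsection{Transition systems}
Let $A$ have a single state, with a loop for each label, so that $C\times_AP$ is the synchronous product. If $P$ is deterministic, a chain has at most one morphism into $P$, and so $p_a$ is $\Po$-faithful. Here the injectivity of $j$ says that the plant's states along a closed-loop run need not be recorded, because the labels determine them.

To see what happens without faithfulness, let $P$ have initial state $q_0$ and transitions:
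$$
q_0\xrightarrow{a}q_1\xrightarrow{b}q_2,\qquad q_0\xrightarrow{a}q_3.
$$
Let $Z=S$ be the branch through $q_1$, with $\gamma=1_S$ and $\delta$ the inclusion. Then~\eqref{Sim} holds. If $e$ extends the one-state chain by an $a$-transition, $\Sq(\gamma)$ has one element and $\Sq(\mu)$ has two, so $j$ is not injective. In fact no controller exists. A controller must allow an initial $a$, which may take the plant to the deadlock $q_3$, whereas $S$ can always continue with $b$.

\subsubsection{Control systems}
The following example comes from~\cite{Tab07}. The plant is $\dot\xi=\nu$ and the specification is $\dot\eta_1=\eta_2$, $\dot\eta_2=\omega$, with all variables real. The mediator has one state and input space $\R$. The morphism $p_a$ reports $\nu$ and $s_a$ reports $\eta_2$. The pullback $S\times_AP$ exists and is:
$$
\dot\eta_1=\eta_2,\qquad\dot\eta_2=\omega,\qquad\dot\xi=\eta_2.
$$
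On an interval, $\xi$ is determined by $\nu$ and by its value at one time, so $p_a$ is $\Po$-faithful. Take $Z=S$, $\gamma=1_S$, and $\delta$ given by $\xi=\eta_1$, $\nu=\eta_2$. Then $\mu$ embeds $S$ as the plane $\xi=\eta_1$. The function $j$ erases $\xi$ from a closed-loop trajectory having a segment in this plane, and $j^{-1}$ restores it as $\eta_1$. Thus openness of $\mu$ expresses the invariance of the plane.

Bisimulations of smooth systems are often also required to have legs that are surjective submersions. That requirement is not part of Definition~\ref{Def:Controller} or of Theorem~\ref{Main}, and we make no claim about it.

\section{Further consequences and discussion}

\subsection{All controllers}

Formula~\eqref{Key} also gives the image of $j$. This shows that a general controller needs to solve only those lifting problems that the plant is able to follow.

\begin{proposition}
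Under the hypotheses of Theorem~\ref{Main}, $c_a:C\to A$ is a bisimulation controller for $p_a$ enforcing $s_a$ iff there are a span~\eqref{Sim} and a morphism $\kappa:Z\to C$ with $c_a\kappa=p_a\delta$ such that, for every $e$ and every $(z,u)\in\Sq(\kappa)$:
\begin{equation}
\label{Follow}
(\delta z,c_au)\in\im\widehat{p_a}\quad\implies\quad(z,u)\in\im\widehat\kappa.
\end{equation}
\end{proposition}

\begin{proof}
By Definition~\ref{Def:Controller}, it suffices to show that~\eqref{Follow} is equivalent to the openness of $\mu=\langle\kappa,\delta\rangle$. Description~\eqref{Key} holds with $\kappa,c_a$ in place of $\gamma,s_a$. Forgetting $v$ is therefore an injection $j:\Sq(\mu)\to\Sq(\kappa)$, whose image consists of the pairs satisfying the premise of~\eqref{Follow}. Since $j\widehat\mu=\widehat\kappa$, the function $\widehat\mu$ is surjective iff $\im j\subseteq\im\widehat\kappa$.
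\end{proof}

\subsection{The role of faithfulness}

No weaker assumption on the plant makes $\langle\gamma,\delta\rangle$ open in all cases. This is an instance of the familiar test for uniqueness of lifts by means of the diagonal.

\begin{proposition}
Suppose that $\Sy$ has binary pullbacks. Then $p_a$ is $\Po$-faithful iff $\langle\gamma,\delta\rangle$ is $\Po$-open for every specification $s_a$ and every span~\eqref{Sim}.
\end{proposition}

\begin{proof}
One direction was shown in the proof of Theorem~\ref{Main}. For the other, take $s_a=p_a$ and $\gamma=\delta=1_P$. If $\widehat{p_a}(u)=\widehat{p_a}(v)$, then $(ue,\langle u,v\rangle)$ is a lifting problem for $\langle1_P,1_P\rangle$, and a solution $r$ satisfies $u=r=v$.
\end{proof}

\subsection{Discussion}
\label{SSec:Discussion}

The proof in~\cite{Tab07} starts from a lifting problem for $\mu$, derives a second one for $\gamma$, and chooses a solution of the second. It then checks, one projection at a time, that this solution also solves the first. For the projection to the plant, two morphisms must be shown to solve a third lifting problem, posed for $p_a$.

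One could also assemble a proof from general facts about lifting properties. Following the pattern of~\cite[\S 17.1]{EGA}, one proves that faithfulness is stable under pullback, and that $f$ is open whenever $gf$ is open and $g$ is faithful. Alternatively, one factors $\mu$ through the graph of $\delta$. That route needs the further pullbacks $Z\times_AP$ and $P\times_AP$, the diagonal test, and stability of open maps under pullback and composition.

All these proofs, ours included, draw on the same three facts: $\gamma$ is open, $p_a$ is faithful, and the closed loop is a pullback. The original was already elementary, and what we gain is economy in combining those facts. No solution is chosen and checked, and no auxiliary lemma is needed. It is enough to regroup the three equations defining $\Sq(\mu)$ as in~\eqref{Key}. The outcome is also more precise than openness: $j$ matches the lifting problems of $\mu$ one-to-one with those of $\gamma$, and matched problems have the same solutions.

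\begin{thebibliography}{WZG{\etalchar{+}}26}
\providecommand{\etalchar}[1]{$^{#1}$}

\bibitem[Gro67]{EGA}
A.~Grothendieck.
\newblock \'El\'ements de g\'eom\'etrie alg\'ebrique IV, quatri\`eme partie.
\newblock {\em Publ. Math. IH\'ES}, 32, 1967.

\bibitem[JNW96]{JNW}
A.~Joyal, M.~Nielsen, and G.~Winskel.
\newblock Bisimulation from open maps.
\newblock {\em Information and Computation}, 127(2):164--185, 1996.

\bibitem[Mil89]{Milner}
R.~Milner.
\newblock {\em Communication and Concurrency}.
\newblock Prentice Hall, 1989.

\bibitem[MT02]{MT}
P.~Madhusudan and P.~S. Thiagarajan.
\newblock Branching time controllers for discrete event systems.
\newblock {\em Theoretical Computer Science}, 274:117--149, 2002.

\bibitem[Par81]{Park}
D.~Park.
\newblock Concurrency and automata on infinite sequences.
\newblock In {\em Theoretical Computer Science}, LNCS 104, pages 167--183. Springer, 1981.

\bibitem[Rie14]{Riehl}
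E.~Riehl.
\newblock {\em Categorical Homotopy Theory}.
\newblock Cambridge University Press, 2014.

\bibitem[Tab04]{Tab04}
P.~Tabuada.
\newblock Open maps, alternating simulations and control synthesis.
\newblock In {\em CONCUR 2004}, LNCS 3170. Springer, 2004.

\bibitem[Tab07]{Tab07}
P.~Tabuada.
\newblock Controller synthesis for bisimulation equivalence.
\newblock arXiv:0706.0929, 2007.

\bibitem[vdS03]{vdS}
A.~J. van~der Schaft.
\newblock Achievable behavior of general systems.
\newblock {\em Systems \& Control Letters}, 49:141--149, 2003.

\bibitem[WZGZL26]{WZGZL}
Y.~Wang, Z.~Zhu, R.~van Glabbeek, J.~Zhang, and Y.~Li.
\newblock The similarity control problem with required events.
\newblock arXiv:2602.09360, 2026.

\bibitem[ZKJ06]{ZKJ}
C.~Zhou, R.~Kumar, and S.~Jiang.
\newblock Control of nondeterministic discrete-event systems for bisimulation equivalence.
\newblock {\em IEEE Transactions on Automatic Control}, 51(5):754--765, 2006.

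\end{thebibliography}

\end{document}
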